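# The Worst-Case Regret of Model-based Reinforcement Learning with Randomized Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward randomization is an attractive way to explore in model-based reinforcement learning, since it needs only an ordinary planner. An agent that uses it is moved by two kinds of noise, however: the noise it adds to the reward and the noise of the environment. We ask which of the two does the exploring. We answer this question for `PlanEx` (Wang and Li, 2023) on the kernelized nonlinear regulator by determining its worst-case regret, up to logarithmic factors, at every signal-to-noise ratio $D$. Over $K$ episodes the regret is $e^{D^2/2}\sqrt K$ for moderate $D$, and it becomes nearly linear at $D=\sqrt{2\log K}$. Thus the reward noise explores actions but leaves the exploration of states to the environment. We then determine how much tuning can recover. At large $D$, the best constant inflation of the noise gives regret $K^{3/4}$ and the best adaptive rule gives $K^{2/3}$. An explicit annealed schedule attains the optimal exponent at every intermediate ratio, even against tuning rules that know the true model.

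## 1 Introduction

Model-based reinforcement learning (MBRL) fits the dynamics of an environment to data and plans in the fitted model. Its sample efficiency depends on how the agent explores. For the kernelized nonlinear regulator (KNR), optimistic planning attains $\tilde{\mathcal O}(\sqrt K)$ regret over $K$ episodes (Kakade et al., 2020), but it optimizes jointly over policies and models. Wang and Li (2023) propose a simpler method, `PlanEx`. It adds a Gaussian linear function of the features to the reward, clips the sum at zero, and calls an ordinary planner once.

Their analysis credits the exploration to the injected noise. But a KNR also has Gaussian process noise, which occasionally carries the agent to states that it never planned to visit. Optimistic planning does not need this help, as its regret depends only logarithmically on the level of the process noise. This leads to the following question.

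*How much of the exploration under a randomized reward is done by the noise of the environment, and can more reward noise replace it?*

We give a complete answer for `PlanEx`. The relevant parameter is the signal-to-noise ratio $D$, the diameter of the set of mean next states in units of the process noise. Write $D=\rho\sqrt{2\log K}$. The two ends of our results are as follows, up to logarithmic factors.

| Level of the reward noise | Worst-case regret, $0<\rho^2\le 1/8$ | Worst-case regret, $\rho\ge1$ |
|---|---|---|
| Level of Wang and Li | $K^{1/2+\rho^2}$ | $K$ |
| Best constant inflation | $K^{1/2+\rho^2}$ | $K^{3/4}$ |
| Best adaptive rule | $K^{1/2+\rho^2}$ | $K^{2/3}$ |

**Contribution.**

- We prove matching upper and lower regret bounds for every $D$ and every constant inflation factor between $1$ and $\sqrt K$ (Theorem 4). The hard instances have two actions, two features and horizon three.
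- We find the optimal regret exponent over all adaptive choices of the noise level, and give a schedule that attains it (Theorem 6).
- We show that the partial optimism lemma of Wang and Li is false, and replace it with a local version (Lemma 3). Their $\sqrt K$ rate survives at fixed process noise, but its constant is necessarily exponential in $D^2$.

**Related Work.** The closest work is Wang and Li (2023), whose algorithm we study. Ouhamma et al. (2022) also perturb only the reward, in a different model that our theorems do not cover. Kakade et al. (2020), Song and Sun (2021) and Sukhija et al. (2025) explore nonlinear Gaussian systems through optimistic planning or deterministic bonuses. We know of no earlier regret lower bound for `PlanEx`.

Optimism with constant probability underlies the worst-case analysis of randomized value functions (Russo, 2019; Zanette et al., 2020). In tabular problems, Xiong et al. (2022) share one random seed across states, and Hu et al. (2023) clip the samples optimistically. Both devices limit the cancellation between states that our hard instances exploit. Our one-state argument adapts the convexity analysis of linear Thompson sampling by Abeille and Lazaric (2017). That environmental randomness can replace exploration is known for greedy contextual bandits (Kannan et al., 2018; Bastani et al., 2021).

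## 2 Background

### 2.1 Reinforcement Learning

We consider an episodic MDP with state space $\mathcal S=\mathbb R^{d_{\mathcal S}}$, a finite action set $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. No bound depends on $|\mathcal A|$. The rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are known. Let $V_h^\pi$ be the value function of a policy $\pi$, let $\pi^*$ be an optimal policy, and write $V_h^*=V_h^{\pi^*}$. An agent that executes $\pi^1,\dots,\pi^K$ has regret
$$R(K)=\sum_{k=1}^K\bigl(V_1^*(s_1)-V_1^{\pi^k}(s_1)\bigr).$$

### 2.2 The Kernelized Nonlinear Regulator

The state evolves as
$$s_{h+1}=W^*\phi(s_h,a_h)+\epsilon_h,\qquad \epsilon_h\sim N(0,\sigma^2I).$$
The matrix $W^*$ is unknown. The feature map $\phi$ is known, takes values in $\mathbb R^{d_\phi}$, and satisfies $\|\phi\|_2\le1/\sqrt H$.

**Definition 1 (Signal-to-Noise Ratio).** The signal-to-noise ratio of an instance is
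$$\sup_{s,a,s',a'}\|W^*\phi(s,a)-W^*\phi(s',a')\|_2/\sigma .$$

We write $B=\|W^*\|_2/\sigma$. Rescaling the states changes neither these two quantities nor the behavior of `PlanEx`, so we take $\sigma=1$.

Throughout, $L=\log K$ and $\Phi$ is the standard Gaussian distribution function. The letter $c$ denotes a positive absolute constant, and $K$ exceeds an absolute constant. The notation $\tilde{\mathcal O}$ hides a fixed polynomial in $H,d_{\mathcal S},d_\phi,B$ and $L$. When we speak of *worst-case regret*, we restrict $H,d_{\mathcal S},d_\phi,B$ to be at most $10L$, so that the hidden factor is polylogarithmic.

## 3 Exploration with Inflated Reward Noise

We now recall `PlanEx` and add an inflation factor $\nu_k\ge0$ to its noise. Episode $k$ has two steps before the agent acts.

**(i) Model Fitting.** With sums over all transitions $(s,a,s')$ of the earlier episodes, set
$$\Lambda_k=I+\sum\phi(s,a)\phi(s,a)^\top,\qquad W^k=\Bigl(\sum s'\phi(s,a)^\top\Bigr)\Lambda_k^{-1}.$$
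The associated confidence parameter is
$$\beta_k=2B^2+8\bigl(d_{\mathcal S}\log5+2\log k+\log4+\log\det\Lambda_k\bigr).$$

**(ii) Planning.** Let $\sigma_k=\nu_kH^{3/2}\sqrt{\beta_k}$. Draw $\xi_1^k,\dots,\xi_H^k$ independently from $N(0,\sigma_k^2\Lambda_k^{-1})$, and set
$$r^k_{h,\xi}(s,a)=\{r_h(s,a)+\phi(s,a)^\top\xi_h^k\}^+ .$$
Let $\tilde V_h^k$ and $\tilde Q_h^k$ be the optimal value functions for these rewards under the model $W^k$. The agent executes a policy $\pi^k$ that is greedy for $\tilde Q^k$.

The choice $\nu_k\equiv1$ is exactly the algorithm of Wang and Li.

## 4 Theoretical Analysis

The analysis rests on two observations.

- At a given state, the reward noise makes the agent try uncertain actions.
- The noise can cancel across states, so it need not draw the agent toward uncertain states. Clipping prevents this cancellation only where the uncertainty is of order $1/\sigma_k$ or more.

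### 4.1 Local Optimism

Define the good event $\mathcal G_k=\{\|(W^k-W^*)\Lambda_k^{1/2}\|_2^2\le\beta_k\}$. The partial optimism lemma of Wang and Li asserts that, on $\mathcal G_k$, we have $\tilde V_1^k(s_1)\ge V_1^*(s_1)$ with probability at least $\Phi(-1)$. Its proof obtains this probability for each fixed trajectory and then averages over trajectories. The favorable event depends on the trajectory, however, and the conclusion fails.

**Example 2 (Cancellation).** Take $\mathcal S=\mathbb R$, $s_1=0$, $H=3$, one action and $W^*=1$. Let $\phi(s)=\varepsilon\,\mathrm{sign}(s)$ with $\phi(0)=0$. Let $r_1=r_2=1/2$ and $r_3(s)=1/2-\cos(s)/4$.

In the first episode $W^1=0$ and $\mathcal G_1$ holds. If $\varepsilon|\xi^1_h|\le1/4$ for $h=2,3$, nothing is clipped and the perturbations average to zero over the states. Then
$$\tilde V_1^1(s_1)=\tfrac32-\tfrac14e^{-1/2}<\tfrac32-\tfrac14e^{-1/2}\cos\varepsilon=V_1^*(s_1).$$
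The probability of optimism therefore tends to $0$ as $\varepsilon\to0$.

To state what does hold, let $u_k(s,a)=\|\phi(s,a)\|_{\Lambda_k^{-1}}$ and define
$$w_h^k(s)=\frac{u_k(s,\pi_h^*(s))}{\sqrt{2\pi}},\qquad f_h^k(s)=\min\Bigl\{w_h^k(s),\ \frac1{\nu_k},\ u_k\bigl(s,\pi_h^k(s)\bigr)\Bigr\}.$$
We write $\mathbb E_k$ for the expectation over $\xi^k$ given the past. We write $\mathbb E^*$ for the expectation over an independent trajectory $(s_h)$ of $\pi^*$ in the true model.

**Lemma 3 (Local Optimism).** If $\nu_k\ge1$, then on $\mathcal G_k$,
$$V_1^*(s_1)-\mathbb E_k\tilde V_1^k(s_1)+\frac1H\sum_{h=1}^H\mathbb E^*\mathbf 1\{(\nu_k-1)w_h^k(s_h)\ge2\}\ \le\ 15H\sqrt{d_\phi\beta_k}\sum_{h=1}^H\mathbb E_k\mathbb E^*f_h^k(s_h).$$

*Proof.* The proof is in §A.2. ∎

The right side charges the lack of optimism to the agent's own actions, but at the states of the optimal policy. Passing to the agent's own states requires a change of measure, which is where the process noise enters.

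### 4.2 Regret Analysis

For $1\le\nu\le\sqrt K$, let $\tau=\sqrt{2\log(K/\nu^2)}$ and
$$\Psi=\begin{cases}e^{D^2/2}\sqrt K,& D\le\tau/2,\\ e^{-(\tau-D)^2/2}\,K/\nu,&\tau/2\le D\le\tau,\\ K/\nu,& D\ge\tau.\end{cases}$$

**Theorem 4 (Constant Inflation).** Let $D\ge0$ and $\nu_k\equiv\nu\in[1,\sqrt K]$.

1. On every instance with signal-to-noise ratio at most $D$,
$$\mathbb E[R(K)]=\tilde{\mathcal O}(\nu\sqrt K+\Psi).$$
2. On some such instance with $|\mathcal A|=2$, $H\le3$, $d_{\mathcal S},d_\phi\le2$ and $B\le4\sqrt L$,
$$\mathbb E[R(K)]\ge cL^{-8}(\nu\sqrt K+\Psi).$$

*Proof.* The proof is in §A.5. ∎

**Corollary 5 (Original Tuning).** Let $\nu=1$ and $D=\rho\sqrt{2L}$. Up to logarithmic factors, the worst-case regret is
$$K^{1/2+\rho^2}\ \ (\rho\le\tfrac12),\qquad K^{1-(1-\rho)^2}\ \ (\tfrac12\le\rho\le1),\qquad K\ \ (\rho\ge1).$$

This exponent traces the detection boundary for sparse Gaussian mixtures (Ingster, 1997; Donoho and Jin, 2004). Both arise from a truncated second moment of a Gaussian likelihood ratio.

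**Dependence on the Process Noise.** The regret theorem of Wang and Li assumes $\|W^*\|_2=\mathcal O(\sqrt H)$ and does not display $\sigma$. The constants in its proof are polynomial in $1/\sigma$.

For fixed $\sigma$, their assumption gives $D=\mathcal O(1)$. Theorem 4 then restores the $\sqrt K$ rate, with a polynomial factor that we have not optimized. No such bound can be polynomial in $1/\sigma$. Indeed, after rescaling to $\|W^*\|_2=1$, our instance for $\rho=1$ has $1/\sigma\le4\sqrt{\log K}$ and regret at least $cK/\log^8K$.

## 5 A Generalization with Adaptive Noise Levels

For $\rho\ge1$, Theorem 4 gives the rate $\nu\sqrt K+K/\nu$, whose minimum has order $K^{3/4}$. We now let the level vary. An *adaptive rule* chooses $\nu_k\in[0,\infty)$ before $\xi^k$ is drawn. It may use the history and the entire instance, including $W^*$. Define
$$\gamma(\rho)=\min_{0\le\theta\le1}\frac{2-\theta+\theta(1+\theta)\rho^2}{3-\theta}=\begin{cases}\frac12+\rho^2,&\rho^2\le\frac18,\\[2pt] 1-7\rho^2+2\rho\sqrt{12\rho^2-1},&\frac18\le\rho^2\le\frac13,\\[2pt] \frac23,&\rho^2\ge\frac13.\end{cases}\tag{1}$$

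**Theorem 6 (Optimal Tuning).** Let $D=\rho\sqrt{2L}$ and $R_*=K^{\gamma(\rho)}$.

1. On every instance with signal-to-noise ratio at most $D$, the schedule $\nu_k=1+R_*/\sqrt k$ gives $\mathbb E[R(K)]=\tilde{\mathcal O}(R_*)$.
2. Suppose $R_*\ge L^7\sqrt K$. There is one such instance, with $H=3$, $d_{\mathcal S}=2$ and $d_\phi,|\mathcal A|,B\le10L$, on which every adaptive rule has $\mathbb E[R(K)]\ge cL^{-8}R_*$.

*Proof.* The proof is in §B. ∎

The condition in part 2 holds for every fixed $\rho>0$ once $K$ is large. When it fails, part 1 already gives $\tilde{\mathcal O}(\sqrt K)$ regret. If $D$ is unknown, the schedule $\nu_k=1+K^{2/3}/\sqrt k$ guarantees $\tilde{\mathcal O}(K^{2/3})$.

**Intuition Behind the Schedule.** At level $\nu$, clipping acts as a bonus on uncertainty above roughly $1/\nu$. Holding that level for $n$ episodes costs about $\nu\sqrt n$. The annealed schedule spends about $(R_*/\nu)^2$ episodes at each dyadic level $\nu$, so every scale of uncertainty receives the same regret budget.

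**A Comparison with Optimistic Approaches.** Our hard instances are statistically easy, since the optimistic algorithm of Kakade et al. (2020) has $\tilde{\mathcal O}(\sqrt K)$ regret on all of them. The loss comes from the form of the perturbation, whose sign varies from state to state. The lower bounds do not apply to a deterministic bonus, or to a bonus multiplied by one random scalar shared across states.

## Appendix A. Proof of Main Result

### A.1 Good Events and Parameters

Let $P$ and $P^k$ be the transition operators of $W^*$ and $W^k$. Write $\xi_h^k=\sigma_k\Lambda_k^{-1/2}g_h$, where the $g_h$ are independent standard Gaussian vectors. Put $\kappa_k=H\sqrt{\beta_k}$. Then $u_k\le1$, $1\le\kappa_k=\tilde{\mathcal O}(1)$ and $\sigma_k\ge\nu_k\kappa_k$.

The total variation distance between $N(\mu,I)$ and $N(\mu',I)$ is at most $\|\mu-\mu'\|_2/\sqrt{2\pi}$. Hence, on $\mathcal G_k$, every function $U$ with values in $[0,\ell]$ satisfies
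$$|(P^k-P)U(s,a)|\le\ell\sqrt{\beta_k}\,u_k(s,a)/\sqrt{2\pi}.\tag{2}$$

### A.2 Local Optimism

**Lemma 7 (One State).** For $a\in\mathcal A$, let $r_a\in[0,1]$, $v_a\in\mathbb R$ and $x_a\in\mathbb R^d$. Let $0<\kappa\le\varsigma$ and $g\sim N(0,I_d)$. Let $a(g)$ attain the maximum in
$$F(g)=\max_a\bigl[\{r_a+\varsigma x_a^\top g\}^++v_a\bigr].$$
Fix any action $a^*$, and put $w=\|x_{a^*}\|/\sqrt{2\pi}$ and $A=\mathbb EF-r_{a^*}-v_{a^*}$. Then
$$r_{a^*}+A\ge\varsigma w,\qquad \kappa w-A\le15\kappa\sqrt d\ \mathbb E\min\{w,1/\varsigma,\|x_{a(g)}\|\}.$$

*Proof.* The first claim follows by taking expectations in $F(g)\ge\{\varsigma x_{a^*}^\top g\}^++v_{a^*}$.

Since $F$ is convex, $\mathbb EF\ge F(0)\ge r_{a^*}+v_{a^*}$, so $A\ge0$. Let $\zeta=\{w-A/\varsigma\}^+$. Then $\kappa w-A\le\kappa\zeta$ and $\zeta\le w$. The first claim gives $\zeta\le1/\varsigma$. We may assume $\zeta>0$.

For every $g$,
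$$\varsigma\|x_{a(g)}\|\,\|g\|\ge F(g)-F(0)\ge F(g)-\mathbb EF\ge\varsigma x_{a^*}^\top g-A .$$
The event $x_{a^*}^\top g\ge w$ has probability $\Phi(-1/\sqrt{2\pi})>1/3$. The event $\|g\|>3\sqrt d$ has probability at most $1/9$. Thus $\|x_{a(g)}\|\ge\zeta/(3\sqrt d)$ with probability at least $1/5$. The expectation in the second claim is therefore at least $\zeta/(15\sqrt d)$. ∎

*Proof of Lemma 3.* We drop the index $k$ from $\kappa$, $w$, $f$ and $\tilde V$. Let $\bar V_h=\mathbb E_k\tilde V_h$. For a state $s$, let $a^*=\pi_h^*(s)$ and define
$$\hat r_h(s)=\bar V_h(s)-P^k\bar V_{h+1}(s,a^*)-\kappa w_h(s).$$
The function $\tilde V_{h+1}$ does not depend on $g_h$. Condition on the other noise vectors and apply Lemma 7 with $\varsigma=\sigma_k$, $x_a=\Lambda_k^{-1/2}\phi(s,a)$ and $v_a=P^k\tilde V_{h+1}(s,a)$. After averaging, we obtain
$$\hat r_h(s)\ge(\sigma_k-\kappa)w_h(s)\ge(\nu_k-1)w_h(s)\ge0,$$
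$$\hat r_h(s)\ge r_h(s,a^*)-15\kappa\sqrt{d_\phi}\,\mathbb E_kf_h(s).$$
Let $\bar r_h=\min\{\hat r_h,1+1/H\}$. If $(\nu_k-1)w_h(s)\ge2$, the first inequality gives $\bar r_h(s)=1+1/H$. Otherwise we use the second. In both cases,
$$\bar r_h(s)\ge r_h(s,a^*)+\tfrac1H\mathbf 1\{(\nu_k-1)w_h(s)\ge2\}-15\kappa\sqrt{d_\phi}\,\mathbb E_kf_h(s).\tag{3}$$

Let $U_h$ be the value of $\pi^*$ for the rewards $\bar r$ in the true model. Then $0\le U_{h+1}\le(H-1)(1+1/H)\le H$. We claim that $\bar V_h\ge U_h$. Both vanish at step $H+1$. If the claim holds at step $h+1$, then (2) gives
$$\bar V_h(s)\ge\bar r_h(s)+\kappa w_h(s)+P^kU_{h+1}(s,a^*)\ge\bar r_h(s)+PU_{h+1}(s,a^*)=U_h(s).$$
Hence $\bar V_1(s_1)\ge\sum_h\mathbb E^*\bar r_h(s_h)$, and (3) completes the proof. ∎

### A.3 Estimation Error

Define
$$Y=\sum_{k,h}\mathbb E\,\mathbb E^*\mathbf 1\{(\nu_k-1)w_h^k(s_h)\ge2\},\qquad Z=\sum_{k,h}\mathbb E\,\mathbb E^*f_h^k(s_h).$$

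**Lemma 8 (Regret Decomposition).** For every deterministic schedule with $\nu_k\ge1$,
$$\mathbb E[R(K)]+Y=\tilde{\mathcal O}\Bigl(\bigl(\textstyle\sum_k\nu_k^2\bigr)^{1/2}+Z\Bigr).$$

*Proof.* Unrolling the Bellman equations along $\pi^k$ in the true model gives
$$\tilde V_1^k(s_1)-V_1^{\pi^k}(s_1)=\sum_h\mathbb E_{\pi^k}\Bigl[\bigl(r^k_{h,\xi}-r_h+(P^k-P)\tilde V^k_{h+1}\bigr)(s_h,a_h)\Bigr].$$
Let $G=\sum_h\|g_h\|$. Then $|r^k_{h,\xi}-r_h|\le\sigma_kGu_k$ and $0\le\tilde V^k_{h+1}\le H+\sigma_kG$. On $\mathcal G_k$, inequality (2) bounds the integrand by $C_ku_k$, where
$$C_k=\sigma_kG+(H+\sigma_kG)\sqrt{\beta_k},\qquad \mathbb EC_k^2=\tilde{\mathcal O}(\nu_k^2).$$
By Cauchy–Schwarz and Lemma 13,
$$\sum_k\mathbb E\bigl[\mathbf 1_{\mathcal G_k}(\tilde V_1^k-V_1^{\pi^k})(s_1)\bigr]\le\Bigl(\sum_k\mathbb EC_k^2\Bigr)^{1/2}\Bigl(H\sum_{k,h}\mathbb E\,u_k(s_h^k,a_h^k)^2\Bigr)^{1/2}=\tilde{\mathcal O}\Bigl(\bigl(\textstyle\sum_k\nu_k^2\bigr)^{1/2}\Bigr).$$
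Add the inequality of Lemma 3, summed over the episodes in which $\mathcal G_k$ holds. By Lemma 12, the remaining episodes contribute at most $H/2$ to each of $\mathbb E[R(K)]$ and $Y$. ∎

### A.4 Hard Instances

In the instances below, the optimal first action leads more often to a slightly better region. The feature that identifies this region has a random sign, so its perturbation cancels. With constant probability the region is underestimated, and the agent then visits it only by accident.

**Parameters.** Let $3\le D_0\le\sqrt{2L}$, $t>0$ and $m\in\{0,\lceil6L\rceil\}$. Put $q=\Phi(-t)$ and $p=\Phi(-t-D_0)$. Let $N$ be an integer, and assume
$$q\le L^{-4},\qquad N\ge L^8,\qquad LKp\le N\le Kq/L.\tag{4}$$
Asymptotic notation in this subsection refers to $K\to\infty$, uniformly over these parameters and over adaptive rules. Set
$$b=\frac{e^{-1/2}}8,\qquad\Delta=\frac b{10\sqrt N},\qquad k_0=\frac N{Lq},\qquad J=\frac N{q^2L^6}.$$
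We will use the inequality $\Phi(-t-z)\le e^{-z^2/2}\Phi(-t)$, valid for $t,z\ge0$.

**Construction.** States are $s=(x,y)\in\mathbb R^2$, with $s_1=(0,0)$ and $H=3$. The actions are $\star,0,1,\dots,m$, and we call $1,\dots,m$ *decoys*. The feature space has orthonormal basis $e_\star,e_0,\dots,e_m$.

Let $\chi(s)=\mathbf 1\{x>t\}\,\mathrm{sign}(y)$, with $\mathrm{sign}(0)=1$. Define $\phi=\psi/\sqrt6$, where
$$\psi(s_1,\star)=0,\qquad\psi(s_1,j)=e_j\quad(0\le j\le m),\qquad\psi(s,a)=e_0+\chi(s)e_\star\quad(s\ne s_1).$$
Define $W^*=\sqrt6\,\Theta^*$, where
$$\Theta^*e_0=(-D_0,0),\qquad\Theta^*e_\star=(0,\pi/2),\qquad\Theta^*e_j=(-D_0,\sqrt q)\quad(j\ge1).$$
The rewards are
$$r_1=0,\qquad r_2=\tfrac12+\tfrac18\cos y+(b+\Delta)\mathbf 1\{x>t\},\qquad r_3=\tfrac12+\tfrac18\cos y.$$
Then $\|\phi\|_2^2\le1/3$, and the signal-to-noise ratio is at most $\sqrt{D_0^2+3}$. We have $B\le4\sqrt L$ if $m=0$, and $B\le10L$ otherwise.

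Under any model the state almost surely never returns to $s_1$, so only the first action matters. Since $\mathbb E_{y\sim N(\mu,1)}\frac18\cos y=b\cos\mu$, the true values of the first actions are
$$1+2b+\Delta q\ \text{ for }\star,\qquad 1+2b+\Delta p\ \text{ for }0,\qquad 1+b+b\cos\sqrt q+\Delta p\ \text{ for a decoy}.$$
Thus every action other than $\star$ loses at least $\Delta q/2$, and every decoy loses at least $bq/3$.

**The Agent's Statistics.** Put $\Gamma_k=6\Lambda_k$, $\Theta^k=W^k/\sqrt6$ and $\eta_h=\xi_h^k/\sqrt6$. Then $\Gamma_k=6I+\sum\psi\psi^\top$ and $\Theta^k\Gamma_k=\sum s'\psi^\top$. The perturbation is $\psi^\top\eta_h$, with $\eta_h\sim N(0,\sigma_k^2\Gamma_k^{-1})$. On $\mathcal G_k$, every vector $v$ satisfies
$$\|(\Theta^k-\Theta^*)v\|_2\le\sqrt{\beta_k}\,\|v\|_{\Gamma_k^{-1}},\qquad\text{where }\beta_k=\mathcal O(L^2).\tag{5}$$

Call a transition *informative* if it starts from a state with $\chi\ne0$. Let $n_k$ count these transitions before episode $k$. Without changing the law of the process, we generate the $y$-noise of the $i$-th informative transition as $\chi z_i$, where the $z_i$ are independent standard Gaussians. Let $S_n=z_1+\dots+z_n$.

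Call episode $k$ *blocked* if
$$k\ge k_0,\qquad\mathcal G_k\text{ holds},\qquad N\le n_k\le2N,\qquad S_{n_k}\ge\sqrt N,$$
and at least one of the following holds:

- (a) $\sigma_k\le\sqrt N/L^2$;
- (b) $m=\lceil6L\rceil$, and at most $J$ earlier episodes began with a decoy.

This property is determined before $\xi^k$ is drawn.

**Lemma 9 (Blocked Episodes).** In a blocked episode, the conditional probability that the first action is $\star$ is at most $2/K$.

*Proof.* Write $n=n_k$. The matrix $\Gamma_k$ has a scalar block $\Gamma_{jj}$ for each decoy. Its remaining block, on $(e_0,e_\star)$, is
$$\begin{pmatrix}6+n^0&n'\\n'&6+n\end{pmatrix},\qquad\text{with } n^0\ge2(k-1)\ge4n\ \text{ and }\ |n'|\le n.$$
This block dominates half of its diagonal, and hence dominates $\mathrm{diag}(k,N/2)$. Let $\varepsilon_0$ and $\varepsilon_\star$ be the norms of $(\Theta^k-\Theta^*)e_0$ and $(\Theta^k-\Theta^*)e_\star$. By (5), $\varepsilon_0^2=\mathcal O(L^3q/N)$. Using (4) and (5), we obtain
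$$\varepsilon_0=o(N^{-1/2}),\qquad\varepsilon_0^2=o(qN^{-1/2}),\qquad\varepsilon_\star=\mathcal O(LN^{-1/2}).\tag{6}$$
The four variables $\eta_{h,0},\eta_{h,\star}$ with $h=2,3$ have variance at most $2\sigma_k^2/N$. Except with probability $1/K$, all four have absolute value at most $3\sigma_k\sqrt{L/N}$. We work on this event.

**Case 1: $\sigma_k\le\sqrt N/L^2$.** Write $\Theta^ke_0=(\hat x,\hat y)$, and let $\hat w$ be the second coordinate of $\Theta^ke_\star$. The normal equations give
$$(6+n)\hat w+n'\hat y=n\pi/2+S_n.$$
By (6),
$$1\ge\hat w-\frac\pi2\ge\frac{\sqrt N-3\pi}{6+2N}-\varepsilon_0\ge\frac1{3\sqrt N},\qquad\text{so}\quad\cos\hat w\le-\frac1{4\sqrt N}.$$

The four noise variables are at most $3L^{-3/2}$ in absolute value, while $r_2,r_3\ge3/8$. Away from $s_1$, nothing is therefore clipped at steps 2 and 3. With $C=1+\eta_{2,0}+\eta_{3,0}$, we get
$$\tilde V_2^k(s)=C+\tfrac18\cos y+v_{\chi(s)},$$
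$$v_i=|i|(b+\Delta)+i\,\eta_{2,\star}+b\cos(\hat y+i\hat w)+\eta_{3,\star}\,\mu_i\qquad(i=0,\pm1).$$
Here $\mu_i$ is the mean of $\chi$ under $N(\Theta^k(e_0+ie_\star),I)$.

With $\Theta^*$ in place of $\Theta^k$, the quantity $(\mu_1+\mu_{-1})/2-\mu_0$ would vanish by symmetry. By the total variation bound and (6), it is $\mathcal O(L/\sqrt N)$. Its product with $\eta_{3,\star}$ is thus $o(N^{-1/2})$, and
$$\bar v:=\frac{v_1+v_{-1}}2-v_0=\Delta+b(1-\cos\hat y)+b\cos\hat y\cos\hat w+o(N^{-1/2})\le-\Delta .$$
Also $|v_1-v_{-1}|\le1$.

The action $\star$ has zero feature, so
$$\tilde Q_1^k(s_1,\star)=C+b+v_0+q\bar v.$$
The clipped first reward of action $0$ is nonnegative. With $\hat p=\Phi(\hat x-t)\le\Phi(-t-2)\le q/2$, we have
$$\tilde Q_1^k(s_1,0)\ge C+b\cos\hat y+v_0+\hat p\Bigl(\bar v+\bigl(2\Phi(\hat y)-1\bigr)\frac{v_1-v_{-1}}2\Bigr).$$
Subtracting and using (6),
$$\tilde Q_1^k(s_1,0)-\tilde Q_1^k(s_1,\star)\ge q\Delta/2-\varepsilon_0^2-q\varepsilon_0>0.$$
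So $\star$ is not chosen.

**Case 2: $\sigma_k>\sqrt N/L^2$.** Now (b) holds. Let $\omega=\sigma_kL^2/\sqrt N>1$. Away from $s_1$, the perturbed rewards at steps 2 and 3 lie in $[0,2\omega]$, so $0\le\tilde V_2^k\le4\omega$. On $\{x\le t\}\setminus\{s_1\}$, the function $\tilde V_2^k$ equals an even function $F(y)$. Let $\bar F$ be its mean under $N(0,1)$. Then
$$\tilde Q_1^k(s_1,\star)\le\bar F+4\omega q.$$
Because $F$ is even and nonnegative,
$$\mathbb E_{N(\sqrt q,1)}F=e^{-q/2}\,\mathbb E_{N(0,1)}[F(y)\cosh(\sqrt q\,y)]\ge\bar F-2\omega q.$$
Since $p\le q$, each decoy $j$ has $P\tilde V_2^k(s_1,j)\ge\bar F-6\omega q$. Replacing $P$ by $P^k$ loses at most
$$4\omega\sqrt{\beta_k/\Gamma_{jj}}\le\sigma_k/(2\sqrt{\Gamma_{jj}}),$$
by (5) and $N\ge L^8$.

The variables $\eta_{1,j}\sqrt{\Gamma_{jj}}/\sigma_k$ for $1\le j\le m$ are independent standard Gaussians. Except with probability $\Phi(1)^m\le1/K$, one of them is at least $1$. For that decoy, $\Gamma_{jj}\le6+J\le2J$ gives
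$$\tilde Q_1^k(s_1,j)-\tilde Q_1^k(s_1,\star)\ge\frac{\sigma_k}{2\sqrt{2J}}-10\omega q=\frac{\sigma_kq}{\sqrt N}\Bigl(\frac{L^3}{2\sqrt2}-10L^2\Bigr)>0.$$
Again $\star$ is not chosen. ∎

**Lemma 10 (Regret on the Hard Instances).** Assume (4).

1. If $m=0$ and $\sigma_k\le\sqrt N/L^2$ always, then $\mathbb E[R(K)]\ge cKq/\sqrt N$.
2. If $m=\lceil6L\rceil$, then every adaptive rule has $\mathbb E[R(K)]\ge c\min\{Kq/\sqrt N,\ N/(qL^6)\}$.

*Proof.* Let $\mathcal E$ be the event that $S_n\ge\sqrt N$ for all $N\le n\le2N$. It occurs if $S_N\ge3\sqrt N$ and $\max_{i\le N}|S_{N+i}-S_N|\le2\sqrt N$. Kolmogorov's inequality gives $\mathbb P(\mathcal E)\ge\frac34\Phi(-3)$.

Let $X$ count the informative transitions in episodes that are blocked, have $k<k_0$, or violate $\mathcal G_k$. The transition at step 2 is informative with probability $q$ after $\star$, and with probability $p$ otherwise. The transition at step 3 is informative with probability $p$. Lemmas 9 and 12 give
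$$\mathbb EX\le K(2p+2/K)+2qk_0+1\le5N/L.$$
So $X<N/2$ with probability $1-o(1)$.

Successive plays of $\star$ give informative transitions at step 2 independently with probability $q$. Since $Kq\ge LN$, Chebyshev's inequality shows that the event
$$\mathcal B=\{\text{at least }K/2\text{ episodes begin with }\star\text{, and }n_{K+1}\le2N\}$$
has probability $o(1)$. Hence $\mathcal E\cap\{X<N/2\}\cap\mathcal B^c$ has probability at least $c$. We bound the regret on this event.

If more than $J$ episodes begin with a decoy, then $R(K)\ge Jbq/3=bN/(3qL^6)$. This cannot happen in part 1.

Otherwise, every episode with $N\le n_k\le2N$ is among those counted by $X$. The count $n_k$ rises by at most $2$ per episode, so $n_{K+1}>2N$ would force $X\ge N$. Therefore $n_{K+1}\le2N$, and fewer than $K/2$ episodes begin with $\star$. It follows that $R(K)\ge K\Delta q/4$. ∎

**Lemma 11 (Choice of Parameters).** Let $0\le t_0\le D\le\sqrt{2L}$, and put $q_0=e^{-t_0^2/2}$ and $p_0=e^{-(t_0+D)^2/2}$. Suppose
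$$M\ge\max\{1,Kp_0\},\qquad Kq_0/\sqrt M\ge L^7\sqrt K.$$
Then there are instances of the above form, with signal-to-noise ratio at most $D$, for which the following hold.

1. For $m=0$, if $\sigma_k\le L^2\sqrt M$ always, then $\mathbb E[R(K)]\ge cL^{-8}Kq_0/\sqrt M$.
2. For $m=\lceil6L\rceil$, every adaptive rule has $\mathbb E[R(K)]\ge cL^{-8}\min\{Kq_0/\sqrt M,\ M/q_0\}$.

*Proof.* The assumptions give $L^7\le q_0/\sqrt{p_0}\le e^{D^2/2}$, so $D\ge4$. Choose
$$D_0=\sqrt{D^2-3},\qquad q=q_0L^{-4},\qquad N=\lceil L^8M\rceil.$$
Since $\Phi(-t_0)\ge cq_0/(1+t_0)\ge q$, the corresponding threshold satisfies $t\ge t_0$. Since $D-D_0\le3/D$ and $t_0\le D$, we have $(t_0+D_0)^2\ge(t_0+D)^2-9$. Thus $p\le e^{9/2}p_0$, which gives $LKp\le N$.

Finally, $M\le Kq_0L^{-14}$ gives $N\le Kq/L$. So (4) holds, and Lemma 10 yields both claims. ∎

### A.5 Regret Analysis

*Proof of Theorem 4.* **Upper bound.** Fix $\theta\in[0,1]$. Condition on the past and on $\xi^k$. Apply (8) of Lemma 14 to the function $f_h^k\le1/\nu$ and to the laws of $s_h$ under $\pi^*$ and $\pi^k$. Lemma 13 gives
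$$\sum_{k,h}\mathbb E f_h^k(s_h^k)^2\le2d_\phi\log(K+1).\tag{7}$$
By Jensen's inequality, applied to the expectation and to the sum over $(k,h)$,
$$Z=\tilde{\mathcal O}\bigl(\nu^{\theta-1}K^{1-\theta/2}e^{\theta D^2/(4-2\theta)}\bigr)=\tilde{\mathcal O}\Bigl(\frac K\nu\exp\Bigl(\frac{\theta D^2}{4-2\theta}-\frac{\theta\tau^2}4\Bigr)\Bigr).$$
In the three ranges of $D$, choose $\theta=1$, $\theta=2(1-D/\tau)$ and $\theta=0$ respectively. This gives $Z=\tilde{\mathcal O}(\Psi)$, and Lemma 8 proves part 1.

**Lower bound.** First take $H=d_{\mathcal S}=d_\phi=1$, $W^*=0$ and $\mathcal A=\{0,1\}$. Let $\phi(s,a)=a$ and $r_1(s,a)=1-a\nu/\sqrt K$. Here $\Lambda_k\le K$ and $\sigma_k\ge\nu$, so each episode selects action $1$ with probability at least $\Phi(-1)$. The expected regret is at least $\Phi(-1)\nu\sqrt K$. This proves part 2 if $\Psi\le\max\{\nu,L^7\}\sqrt K$.

Otherwise we use Lemma 11. We may assume $D\le\sqrt{2L}$, since $\Psi$ is constant beyond that value.

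- If $D\le\tau/2$, take $t_0=D$ and $M=Ke^{-2D^2}$.
- If $D>\tau/2$, take $t_0=\{\tau-D\}^+$ and $M=\nu^2$.

In both cases $t_0\le D$, $M\ge\max\{\nu^2,Kp_0\}$ and $Kq_0/\sqrt M=\Psi$. Moreover, $\sigma_k=\mathcal O(\nu L)\le L^2\sqrt M$ by (5). Part 1 of Lemma 11 gives regret at least $cL^{-8}\Psi$. ∎

## Appendix B. Proof of Result in §5

### B.1 The Exponent

Let $\gamma_\theta$ be the fraction in (1), and define
$$\gamma'=\frac12+\rho^2\Bigl(\frac{(1+\theta)^2}2-\theta^2\Bigr),\qquad\gamma''=\frac{2-\theta^2\rho^2}3.$$
Expanding both sides verifies the identities
$$(3-\theta)\gamma_\theta=2\theta\gamma'+3(1-\theta)\gamma'',$$
$$(3-\theta)^2\,\frac{d\gamma_\theta}{d\theta}=6(\gamma'-\gamma'')=\rho^2(3+6\theta-\theta^2)-1.$$
The last expression increases from $3\rho^2-1$ to $8\rho^2-1$ on $[0,1]$. There are therefore three cases for the minimizer.

- If $\rho^2\le1/8$, then $\theta=1$ and $\gamma_\theta=\gamma'\le\gamma''$.
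- If $\rho^2\ge1/3$, then $\theta=0$ and $\gamma_\theta=\gamma''\le\gamma'$.
- Otherwise $\theta=3-\sqrt{12-\rho^{-2}}$ and $\gamma_\theta=\gamma'=\gamma''$.

Substitution gives the closed form in (1). From now on $\theta$ is the minimizer, so $\gamma(\rho)=\min\{\gamma',\gamma''\}$. Note also that $R_*\ge\sqrt K$.

### B.2 Regret Analysis

*Proof of Theorem 6.* **Upper bound.** The schedule satisfies $\sum_k\nu_k^2=\tilde{\mathcal O}(R_*^2)$.

Fix $k,h,s$, and write $f=f_h^k(s)$. Then $f\le w_h^k(s)$ and $f\le\sqrt k/R_*$. Every positive integer $i\le R_*^2f^2/4$ is therefore at most $k$. Since $\Lambda_i\preceq\Lambda_k$, it satisfies
$$(\nu_i-1)w_h^i(s)\ge R_*f/\sqrt i\ge2.$$
Counting these integers gives
$$R_*^2f_h^k(s)^2/4\le1+\sum_{i=1}^K\mathbf 1\{(\nu_i-1)w_h^i(s)\ge2\}.$$
With $T=R_*+Y$, it follows that $\mathbb E\,\mathbb E^*f_h^k(s_h)^2\le4T/R_*^2$ for all $k$ and $h$.

Now apply (9) of Lemma 14 conditionally on the past and on $\xi^k$. Hölder's inequality and (7) give
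$$Z=\tilde{\mathcal O}\Bigl(e^{\theta(1+\theta)D^2/4}K^{1-\theta/2}(T/R_*^2)^{(1-\theta)/2}\Bigr).$$
By (1), $e^{\theta(1+\theta)D^2/4}K^{1-\theta/2}=R_*^{(3-\theta)/2}$. Since $T\ge R_*$,
$$Z=\tilde{\mathcal O}\bigl(R_*^{(1+\theta)/2}T^{(1-\theta)/2}\bigr)=\tilde{\mathcal O}(\sqrt{R_*T}).$$
Lemma 8 now yields $\mathbb E[R(K)]+T=\tilde{\mathcal O}(\sqrt{R_*T})$. As $T$ is finite and the regret is nonnegative, this forces $T=\tilde{\mathcal O}(R_*)$. Hence $\mathbb E[R(K)]=\tilde{\mathcal O}(R_*)$.

**Lower bound.** We may assume $\rho\le1$, since $\gamma$ is constant beyond that value. In Lemma 11, take $t_0=\theta D$ and $M=(Kq_0/R_*)^2$. By §B.1,
$$R_*\le K^{\gamma'}=q_0\sqrt{K/p_0},\qquad R_*\le K^{\gamma''}=(K^2q_0)^{1/3}.$$
The first inequality gives $M\ge Kp_0$. The second gives $M/q_0\ge R_*$ and $\sqrt M\ge R_*^2/K\ge1$. Finally, $Kq_0/\sqrt M=R_*\ge L^7\sqrt K$. Part 2 of Lemma 11 gives regret at least $cL^{-8}R_*$. ∎

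## Appendix C. Auxiliary Lemmas

**Lemma 12 (Confidence Sets; Kakade et al., 2020, building on Abbasi-Yadkori et al., 2011).** For any adaptive collection of data in a KNR, with $W^k$, $\Lambda_k$ and $\beta_k$ as in §3, we have $\sum_{k\ge1}\mathbb P(\mathcal G_k^c)\le1/2$.

**Lemma 13 (Elliptical Potential).** We have $\sum_{k\le K}\sum_hu_k(s_h^k,a_h^k)^2\le2d_\phi\log(K+1)$.

*Proof.* We recall the standard argument. Let $\alpha_k=\sum_hu_k(s_h^k,a_h^k)^2\le1$. A positive semidefinite matrix $\Xi$ satisfies $\det(I+\Xi)\ge1+\operatorname{tr}\Xi$. Hence
$$\alpha_k\le2\log(1+\alpha_k)\le2\log(\det\Lambda_{k+1}/\det\Lambda_k).$$
Sum over $k$ and use $\Lambda_{K+1}\preceq(K+1)I$. ∎

**Lemma 14 (Change of Measure).** Consider an instance with signal-to-noise ratio at most $D$. Let $\mathsf Q$ and $\mathsf P$ be the laws of $s_h$ under any two policies. For bounded $f\ge0$ and $\theta\in[0,1]$,
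$$\mathbb E_{\mathsf Q}f\le e^{\theta D^2/(4-2\theta)}\,\|f\|_\infty^{1-\theta}\,(\mathbb E_{\mathsf P}f^2)^{\theta/2},\tag{8}$$
$$\mathbb E_{\mathsf Q}f\le e^{\theta(1+\theta)D^2/4}\,(\mathbb E_{\mathsf Q}f^2)^{(1-\theta)/2}\,(\mathbb E_{\mathsf P}f^2)^{\theta/2}.\tag{9}$$

*Proof.* For $h=1$ both laws are the same point mass, and the claims are immediate.

Next let $\mathsf Q=N(\mu,I)$ and $\mathsf P=N(\mu',I)$, with $\|\mu-\mu'\|_2\le D$. The density $\ell=d\mathsf Q/d\mathsf P$ satisfies $\mathbb E_{\mathsf P}\ell^{\,r}\le e^{r(r-1)D^2/2}$ for $r\ge1$.

For (8), write $\mathbb E_{\mathsf Q}f\le\|f\|_\infty^{1-\theta}\mathbb E_{\mathsf P}[\ell f^\theta]$. Then apply Hölder's inequality with exponents $2/(2-\theta)$ and $2/\theta$.

For (9), apply Hölder's inequality under $\mathsf Q$ to the factorization
$$f=(f^2)^{(1-\theta)/2}\,(f^2/\ell)^{\theta/2}\,(\ell^\theta)^{1/2},$$
and use $\mathbb E_{\mathsf Q}\ell^\theta=\mathbb E_{\mathsf P}\ell^{1+\theta}$.

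For $h\ge2$, both laws are mixtures of such Gaussians, and any two of the means are within distance $D$. Integrate the inequalities over the product of the two mixing measures. The right sides are concave in the second moments, so Jensen's inequality completes the proof. ∎
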